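\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\head}[1]{\par\vspace{0.2cm}\textit{\textbf{#1}}}

\begin{document}

\title{A Prescribed-Time Observer Can Be Exact While Its Sensor Is Wrong Almost Half of the Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies exact state estimation at a prescribed time $T$ when the plant has a bounded disturbance of unknown size and the measurement is replaced by arbitrary values on an unknown measurable set of times. The main tool is a differentiator made of one normalized Riccati equation and a static output map. For signals with a bounded $q$th derivative and any $\eta>0$, it uses $O(q^2/\eta^4)$ states and has high-gain accuracy whenever the measurement is accurate, except during an asymptotic fraction $\eta$ of the time, weighted by the gain. Nothing is assumed about the amount or size of the corruption. Two sharp results follow. For bounded trajectories of triangular systems whose known nonlinearities are locally Lipschitz in time and state, corruption of upper density $\rho$ at $T$ can be rejected exactly if and only if $\rho<1/2$. For linear systems with bounded unknown inputs, an average of $\rho$ corrupted sensors can be rejected exactly if and only if $2\rho$ is less than the number of sensors that must be removed to destroy strong observability. The corrupted sensors may change without dwell time. In both cases the observer is finite-dimensional and depends on $\rho$.
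\end{abstract}

\section{Introduction}

An observer has to cope with errors in its model and errors in its sensors. Model errors in the last equation of a triangular system are well understood. High-gain observers attenuate them \cite{KP}, and sliding mode differentiators remove them when a bound is known \cite{Levant}. Both designs succeed by trusting the measurement.

\vspace{0.2cm}

Prescribed-time observers take this trust to the limit, since their gains diverge at a chosen instant $T$ (see \cite{HK} and the review \cite{Bingol}). Abedou and Mameche \cite{AM} showed that such an observer rejects bounded disturbances and model errors without knowing their size. Their result requires a perfect sensor, and algorithms of this type are known to be extremely sensitive to measurement errors near $T$ \cite{Aldana}.

\vspace{0.2cm}

Large sensor errors have been treated in several ways. Stubborn observers attenuate outliers by saturating the injection \cite{AZ}, and filtering differentiators tolerate noise that is small on average \cite{LL}. In secure estimation, a \emph{fixed} set of $s$ sensors may be falsified if and only if the plant stays observable after any $2s$ sensors are removed \cite{FTD,CWH}. With unknown inputs, strong observability takes the place of observability \cite{SSDT}. For attacked sets that vary, sufficient conditions are known in discrete time when the number of attacked sensors is bounded at every step \cite{He,Li}. Polynomials can also be fitted to stored batches of samples containing outliers \cite{AK,KKP}.

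\vspace{0.2cm}

These results leave open whether the exactness of \cite{AM} can survive when the only sensor is wrong on a set of times that accumulates at $T$ with positive density. The difficulty is memory. Samples taken at predetermined instants can all be falsified on a null set, and a finite-dimensional observer cannot simply keep the whole record for a later fit. We obtain three results.
\begin{itemize}
\item Theorem 1 gives a finite-dimensional differentiator, for signals with a bounded $q$th derivative, that is accurate at the times when its input is accurate, up to a prescribed small fraction of the time. The accurate times need not be a majority or contain an interval.
\item Theorem 2 shows that the breakdown point of exact prescribed-time estimation is $1/2$, in every dimension, for bounded trajectories of triangular systems that are locally Lipschitz in time and state.
\item Theorem 3 shows, for linear plants with bounded unknown inputs, that the classical threshold of secure estimation remains valid when only the \emph{time average} of the number of attacked sensors is bounded.
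\end{itemize}
To our knowledge, no finite-dimensional continuous-time observer with any of these properties was known.

\vspace{0.2cm}

The construction borrows from other fields. Lifting the data to monomials of bounded weighted degree comes from Sudan's list decoder \cite{Sudan} and was used over the reals in \cite{AK}. The normalization is that of Tyler's estimator \cite{Tyler} and of Shor's space dilation \cite{Shor}. Its ability to find a subspace holding more than its share of a batch of data is established in \cite{HM,Zhang}. Recovering a graph by minimizing a Christoffel--Darboux polynomial is due to \cite{Marx}, and the weights in Theorem 3 follow Forney \cite{Forney}. What is added here is the online flow and the proof that it follows a signal that is only locally close to a polynomial, under arbitrary corruption.

\vspace{0.2cm}

Section II, \textbf{Preliminaries and Problem Formulation}, defines the corruption model and the observer. Section III, \textbf{Robustness Analysis of the Observer}, states and proves the three theorems. Section IV, \textbf{Examples}, returns to the plant of \cite{AM} and compares the design with linear observers.

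\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

All signals and sets of times are Lebesgue measurable, and $|\cE|$ is the measure of $\cE$. Vector norms are Euclidean and matrix norms are induced. For $T<\infty$ we use the scaling function of \cite{HK},
\[
\mu(t)=\frac{T}{T-t},\qquad \dot\mu=\frac{\mu^2}{T}.
\]

\head{Definition 1:} For $T<\infty$, the upper average at $T$ of a bounded function $g$ is
\[
\av(g)=\limsup_{t\to T}\frac1{T-t}\int_t^T g(\tau)\,d\tau .
\]
The upper density of a set is $\dens(\cE)=\av(\mathbf 1_\cE)$. Both are subadditive.

\vspace{0.2cm}

For an integer $r\ge2$, put $\tau_j=T(1-1/j)$ for $j\ge1$, and
\begin{equation}
\cE_{r,i}=\bigcup_{j\equiv i\ (\mathrm{mod}\ r)}[\tau_j,\tau_{j+1}),\qquad i=1,\dots,r.
\label{eq:interlace}
\end{equation}
These sets partition $[0,T)$. Each has density $1/r$, because the lengths $\tau_{j+1}-\tau_j$ decrease and are $o(T-\tau_j)$.

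\head{Definition 2:} Let $T\le\infty$. A positive $C^1$ gain $\theta$ on $[0,T)$ is \emph{admissible} if $\int_0^T\theta=\infty$ and $\dot\theta/\theta^2\to0$ as $t\to T$. We then write
\[
\dens_\theta(\cE)=\limsup_{t\to T}\frac{\int_{\cE\cap[0,t]}\theta}{\int_0^t\theta}.
\]
Constant gains on $[0,\infty)$ are admissible. So are the prescribed-time gains $\mu^a$ with $a>1$.

\head{Lemma 1} (Remez inequality \cite{BE}): If $f$ is a polynomial of degree at most $m$, and $Z\subset[0,2]$ has measure at least $\beta>0$, then
\[
\max_{[0,2]}|f|\le(8/\beta)^m\sup_Z|f| .
\]

\head{Lemma 2} \cite[Chs.~4 and 7]{TSH}: For a triple $(A,B,C)$ of order $n$, let $\Omega_1$ be the row space of $C$ and
\[
\Omega_{i+1}=\Omega_i+\{\omega A:\ \omega\in\Omega_i,\ \omega B=0\}.
\]
The annihilator $\mathcal V$ of $\Omega_n$ lies in $\ker C$ and is invariant under $A+BF$ for some $F$. The triple is strongly observable if and only if $\mathcal V=\{0\}$.

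\subsection{Problem Formulation}

On a finite interval $[0,T)$, consider
\begin{equation}
\left\{
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(t,x_1,\dots,x_i),\quad i<n,\\
\dot x_n&=\sigma(t),\\
y&=x_1+\nu(t).
\end{aligned}\right.
\label{eq:plant}
\end{equation}
The unknown signal $\sigma$ contains the disturbance and the whole last nonlinearity. The unknown signal $\nu$ is the corruption.

\head{Assumption 1:} The signals $x$ and $\sigma$ are bounded on $[0,T)$, with unknown bounds.

\head{Assumption 2:} For $i<n$, the function $f_i$ is known and locally Lipschitz on $[0,T]\times\R^i$.

\head{Assumption 3:} For a known $\rho\ge0$, $\dens\{t:\nu(t)\ne0\}\le\rho$.

\head{Remark 1:} The corruption need not be bounded or integrable, and may be chosen with full knowledge of the observer. Unlike \cite{AM}, we assume nothing about the estimate. On the other hand, an input entering the first $n-1$ equations must now do so in a way that is Lipschitz in time. Under Assumptions 1 and 2, $x$ is Lipschitz, so $x(T)$ is defined.

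\head{The differentiator.} Fix an order $q\ge2$, a tolerance $\eta\in(0,1)$ and an admissible gain $\theta$. Put
\[
k=\lceil4/\eta\rceil,\quad D=(q-1)k,\quad M=\tfrac12(k+1)(D+2).
\]
Let $v(t,z)\in\R^M$ list the monomials $t^az^b$ with $a+(q-1)b\le D$. Given a scalar input $y$, the state of the differentiator is the symmetric matrix $P$ defined by
\begin{equation}
\dot P=-\theta(t)\frac{Pvv^\top P}{v^\top Pv},\quad v=v(t,y(t)),\quad P(0)=I .
\label{eq:riccati}
\end{equation}
This is a system of $O(q^2/\eta^4)$ equations.

A \emph{candidate} at time $t$ is a vector $\xi=(\xi_0,\dots,\xi_{q-1})$ with $\xi_0=y(t)$. With $p_\xi(\tau)=\sum_i\xi_i\tau^i/i!$, its cost is
\[
J_t(\xi)=\int_0^{1/\theta(t)}\big\|P(t)^{1/2}v(t+\tau,p_\xi(\tau))\big\|^2d\tau .
\]
This polynomial in $\xi$ depends only on $t$, $P(t)$ and $y(t)$. The output is the barycenter of the candidates of nearly least cost:
\begin{equation}
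\hat z(t)=\frac{\int\xi\,\big(2\min J_t-J_t(\xi)\big)_+\,d\xi_1\cdots d\xi_{q-1}}
{\int\big(2\min J_t-J_t(\xi)\big)_+\,d\xi_1\cdots d\xi_{q-1}} .
\label{eq:output}
\end{equation}
Since $v$ contains $1$ and $z$, the cost is positive and coercive, locally uniformly in $(t,P,y)$ with $P\succ0$. Hence \eqref{eq:output} is a continuous function of $(t,P,y)$.

For $q=2$ and $\theta=\mu^a$, the output component $\hat z_1$ produced by an input $w$ is denoted by $\cD_a[w]$.

\head{The observer.} Put $a_i=2^{n-i}$ and $w_1=y$. For $i<n$, let
\begin{equation}
w_{i+1}=\cD_{a_i}[w_i]-f_i(t,w_1,\dots,w_i).
\label{eq:cascade}
\end{equation}
The vector $w=(w_1,\dots,w_n)$ drives the voting equation
\begin{equation}
\dot{\hat x}=\gamma(t)\,c(t)\,\frac{w-\hat x}{\|w-\hat x\|+T-t},\quad
\gamma=\frac{\mu}{1+\log\mu}.
\label{eq:vote}
\end{equation}
Here $c\equiv1$; a varying weight will be needed only for several sensors. Our aim is to prove that $\hat x(t)-x(t)\to0$ as $t\to T$ whenever $\rho<1/2$ and $\eta$ is small enough.

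\section{Robustness Analysis of the Observer}

\subsection{Dynamics of the Differentiator}

The right-hand side of \eqref{eq:riccati} depends on $v$ only through $v/\|v\|$. It is therefore locally Lipschitz in $P\succ0$, uniformly in $y$. The Cauchy--Schwarz inequality gives $-\theta P\preceq\dot P\preceq0$. So for every input there is a unique solution on $[0,T)$, and for $t'\le t$,
\begin{equation}
e^{-\int_{t'}^t\theta}P(t')\preceq P(t)\preceq P(t').
\label{eq:sandwich}
\end{equation}
Moreover, $\tr(P^{-1}\dot P)=-\theta$, so that
\begin{equation}
\log\det P(t)=-\int_0^t\theta .
\label{eq:det}
\end{equation}
Every measurement thus consumes volume at the same rate, however wrong it is.

Next let $h,R>0$, and let $p$ be a polynomial of degree less than $q$. There is a unique matrix $\Gamma$ such that
\begin{equation}
v(t'+hs,\ p(s)+R\zeta)=\Gamma\,v(s,\zeta)\quad\text{for all }s,\zeta .
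\label{eq:change}
\end{equation}
Indeed, $(t'+hs)^a(p(s)+R\zeta)^b$ equals $h^aR^bs^a\zeta^b$ plus monomials of the list that come earlier in the lexicographic order of $(b,a)$. Hence $\Gamma$ is triangular in this order and continuous in $(t',h,p,R)$. Its determinant is a fixed power of $h$ times a fixed power of $R$.

The last ingredient says that steep curves are expensive. Let
\[
\cF=\{v(s,\zeta)^\top Xv(s,\zeta):\ X\succeq0,\ \tr X=1\}.
\]
This is a compact set of nonnegative polynomials. It does not contain $0$, because the monomials are linearly independent.

\head{Lemma 3:} Let $\beta\in(0,1)$ and $\ell\ge2$. There are $c_*,K_0>0$, depending only on $q,k,\beta,\ell$, with the following property. For every $F\in\cF$ there is a set $Z_F\subset[0,1]$ with $|Z_F|\le\beta$ such that
\[
\int_0^{1/(2\ell)}F(s_0+s,g(s))\,ds\ge c_*
\]
whenever $s_0\in[0,1]\setminus Z_F$ and $g$ is a polynomial of degree less than $q$ with $|g(0)|\le1$ and with some coefficient of modulus at least $K_0$.

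\head{Proof:} All constants below are uniform over $\cF$. Write $F=\sum_bF_b(s)\zeta^b$. By compactness there is $c_1>0$ such that $\max_{[0,2]}|F_b|\ge c_1$ for some $b$. For this $b$, put
\[
Z_F=\{s\in[0,1]:\ |F_b(s)|\le\tfrac12c_1(\beta/8)^{2D}\}.
\]
Lemma 1 gives $|Z_F|<\beta$.

Let $s_0\in[0,1]\setminus Z_F$. The polynomial $F(s_0,\cdot)$ has degree at most $2k$ and a coefficient bounded away from zero. By equivalence of norms, its maximum on each of $[1,2]$ and $[-2,-1]$ is at least some $2c_2>0$. Choose $\lambda\in(0,1/(2\ell)]$ such that
\[
|F(s_0+s,\zeta)-F(s_0,\zeta)|\le c_2\quad(0\le s\le\lambda,\ |\zeta|\le2).
\]
Choose $K_0$ so large that a coefficient of modulus at least $K_0$ forces $\max_{[0,\lambda]}|g|\ge2$.

As $|g(0)|\le1$, the image $g([0,\lambda])$ contains $[1,2]$ or $[-2,-1]$. Therefore $F(s_0+s,g(s))\ge c_2$ for some $s\in[0,\lambda]$. This function of $s$ is a nonnegative polynomial of degree at most $2D$. Equivalence of the maximum norm and the $L^1$ norm on $[0,1/(2\ell)]$ gives $c_*$. \hfill$\blacksquare$

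\subsection{Robustness of the Differentiator}

\head{Theorem 1:} For $q\ge2$ and $\eta\in(0,1)$ there is a constant $K=K(q,\eta)$ with the following property. Let $\theta$ be admissible on $[0,T)$, where $T\le\infty$. Let $\varphi$ be a $C^{q-1}$ function such that $\varphi^{(q-1)}$ is Lipschitz with constant $L>0$. Let $y$ be \emph{any} measurable input, and call
\[
\cG=\{t:\ |y(t)-\varphi(t)|\le L\,\theta(t)^{-q}\}
\]
the set of clean times. Then there is a set $\cB$ with $\dens_\theta(\cB)\le\eta$ such that \eqref{eq:riccati}--\eqref{eq:output} satisfies
\begin{equation}
|\hat z_i(t)-\varphi^{(i)}(t)|\le K L\,\theta(t)^{-(q-i)},\quad 0\le i<q,
\label{eq:main}
\end{equation}
for all $t\in\cG\setminus\cB$. The differentiator does not use $L$.

\head{Proof:} We examine $P$ in a thin tube around the graph of $\varphi$. At each clean time, either a potential decreases quickly, or the axis of the tube is already much cheaper than the tube as a whole. The first case is rare by \eqref{eq:det}, and the second leads to \eqref{eq:main}.

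\head{Constants.} Put $N=D+1$ and $u(s)=(1,s,\dots,s^D)^\top$. Let $U$ be the $M\times N$ coordinate inclusion with $v(s,0)=Uu(s)$. Define the unipotent shift matrices $\Sigma$ and $\Sigma_0$ by
\[
v(s+1,\zeta)=\Sigma v(s,\zeta),\qquad u(s+1)=\Sigma_0u(s).
\]
Then $\Sigma U=U\Sigma_0$. Set $b_0=\|\Sigma\|^2\|\Sigma_0^{-1}\|^2\ge1$ and $C_0=1+N\log b_0$. Since $2N/M<4/(k+1)<\eta$, we can fix $\ell\ge2$ and $\beta\in(0,1)$ with
\begin{equation}
\frac{2N}{M}+\frac{2C_0}{\ell}+\beta\le\eta .
\label{eq:budget}
\end{equation}
Take $c_*$ and $K_0$ from Lemma 3, and put $C_1=2Ne^{\ell}(8/\beta)^{2D}$. Let $C_2$ bound $|\partial_\zeta F|$ on $[0,2]\times[-1,1]$ for all $F\in\cF$. Fix $\delta>0$, and then $\varepsilon\in(0,1)$, such that
\begin{equation}
2(C_1\delta+C_2\varepsilon)<e^{-\ell}c_* .
\label{eq:gap}
\end{equation}
We will decrease $\varepsilon$ twice, in a way that depends only on $q$, $k$ and $\delta$. Thus all these constants depend only on $q$ and $\eta$.

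\head{Local coordinates.} Define blocks $[t_j,t_{j+1})$ by $\int_0^{t_j}\theta=j\ell$, and let $h_j=t_{j+1}-t_j$. By admissibility, the variation of $\log\theta$ over block $j$ tends to zero. Therefore $\theta(t)h_j\to\ell$ uniformly on the block, $h_{j+1}/h_j\to1$, and $\log h_j=o(j)$. Finitely many blocks do not affect $\dens_\theta$, so we consider only large $j$. In particular,
\begin{equation}
3/2\le\theta(t)h_j\le2\ell\quad\text{on block }j.
\label{eq:h}
\end{equation}

Let $\pi_j$ be the Taylor polynomial of $\varphi$ at $t_j$ of degree $q-1$. On $[t_j,t_{j+1}]$,
\begin{equation}
|\varphi^{(i)}-\pi_j^{(i)}|\le Lh_j^{q-i}/(q-i)!\,,\quad 0\le i<q .
\label{eq:taylor}
\end{equation}
Introduce the coordinates
\[
s=\frac{t-t_j}{h_j},\qquad\zeta=\frac{z-\pi_j(t)}{R_j},\qquad R_j=\frac{Lh_j^q}{\varepsilon}.
\]
By \eqref{eq:change}, $v(t,z)=\Gamma_jv(s,\zeta)$ with $\log\det\Gamma_j=o(j)$. Let $(s(t),\zeta(t))$ be the coordinates of $(t,y(t))$. By \eqref{eq:h} and \eqref{eq:taylor},
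\begin{equation}
|\zeta(t)|\le\varepsilon\big(\tfrac12+\tfrac49\big)\le\varepsilon\quad\text{for }t\in\cG .
\label{eq:clean}
\end{equation}
On block $j$, the matrix $X_j(t)=\Gamma_j^\top P(t)\Gamma_j$ satisfies
\[
\dot X_j=-\theta\frac{X_j\bar v\bar v^\top X_j}{\bar v^\top X_j\bar v},\qquad\bar v=v(s(t),\zeta(t)).
\]

\head{The potential.} For $X\succeq0$ with $X\ne0$, define
\[
\Psi(X)=\log\det Y(X),\quad Y(X)=U^\top XU+\delta(\tr X)I_N .
\]
The function $\Psi$ is continuous and monotone in $X$, so it does not increase within a block. It also satisfies $\Psi(rX)=\Psi(X)+N\log r$ for $r>0$.

We now bound its jump between blocks. We have $\tr(\Sigma^\top X\Sigma)\le\|\Sigma\|^2\tr X$ and $I_N\preceq\|\Sigma_0^{-1}\|^2\Sigma_0^\top\Sigma_0$. Hence
\[
Y(\Sigma^\top X\Sigma)\preceq b_0\,\Sigma_0^\top Y(X)\Sigma_0 ,
\]
and so $\Psi(\Sigma^\top X\Sigma)\le\Psi(X)+C_0-1$. By compactness of $\{X\succeq0,\ \tr X=1\}$ and by scaling, $\Sigma$ has a neighborhood, depending only on $q,k,\delta$, in which every matrix $\Lambda$ satisfies
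\begin{equation}
\Psi(\Lambda^\top X\Lambda)\le\Psi(X)+C_0\quad\text{for all }X.
\label{eq:jump}
\end{equation}

Let $\alpha=h_{j+1}/h_j$. The coordinates $(s',\zeta')$ of block $j+1$ are related to those of block $j$ by
\[
s=1+\alpha s',\qquad\zeta=\alpha^q\zeta'+g_j(s'),
\]
where $g_j(s')=(\pi_{j+1}-\pi_j)(t_{j+1}+h_{j+1}s')/R_j$. By \eqref{eq:taylor}, the $i$th coefficient of $g_j$ has modulus at most $\varepsilon\alpha^i$. Thus $\Gamma_{j+1}=\Gamma_j\Lambda_j$, where $\Lambda_j$ is as close to $\Sigma$ as we wish if $\varepsilon$ is small and $j$ is large. We decrease $\varepsilon$ so that \eqref{eq:jump} applies to $\Lambda_j$ for all large $j$. Each of these jumps then raises $\Psi$ by at most $C_0$.

On the other hand, $\tr X\ge(\det X)^{1/M}$. With \eqref{eq:det}, this gives
\begin{align*}
\Psi(X_j(t_j))&\ge N\log\delta+\frac NM\log\det X_j(t_j)\\
&=-\frac NMj\ell+o(j).
\end{align*}
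Consequently, the total decrease of $\Psi$ inside the first $j$ blocks is at most
\begin{equation}
\Big(\frac NM+\frac{C_0}{\ell}\Big)j\ell+o(j).
\label{eq:total}
\end{equation}

For a clean time $t$ in block $j$, put $v_0=v(s(t),0)$. Call $t$ \emph{resolved} if
\[
v_0^\top X_j(t)v_0<2\delta N\tr X_j(t),
\]
and \emph{unresolved} otherwise.

\head{1. Unresolved Times.} Write $X=X_j(t)$ and $u=u(s(t))$, so that $\|u\|^2\le N$. Differentiating $\Psi$ and dropping the nonpositive term that comes from $\tr\dot X$, we obtain
\begin{align*}
-\frac{\dot\Psi}{\theta}
&\ge\frac{(U^\top X\bar v)^\top Y(X)^{-1}(U^\top X\bar v)}{\bar v^\top X\bar v}\\
&\ge\frac{(v_0^\top X\bar v)^2}{(v_0^\top Xv_0+\delta N\tr X)\;\bar v^\top X\bar v}.
\end{align*}
The second line uses $b^\top Y^{-1}b\ge(u^\top b)^2/(u^\top Yu)$.

The last quotient is unchanged when $X$ is scaled. For $\zeta=0$ we have $\bar v=v_0$, and the quotient is at least $2/3$ on the compact set
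\[
\{(X,s):\ X\succeq0,\ \tr X=1,\ s\in[0,1],\ v_0^\top Xv_0\ge2\delta N\}.
\]
We decrease $\varepsilon$ so that it is at least $1/2$ on this set whenever $|\zeta|\le\varepsilon$. By \eqref{eq:clean}, $\dot\Psi\le-\theta/2$ at almost every unresolved time. By \eqref{eq:total}, the unresolved times have $\dens_\theta$ at most $2N/M+2C_0/\ell$.

\head{2. Resolved Times.} Let $Z_j\subset[0,1]$ be the set of values $s(t)$ at the resolved times of block $j$. If $|Z_j|<\beta$, we discard these times. Otherwise, put
\[
F(s,\zeta)=\frac{v(s,\zeta)^\top X_j(t_j)v(s,\zeta)}{\tr X_j(t_j)}\in\cF
\]
and discard the times with $s(t)\in Z_F$. In either case, the integral of $\theta$ over the discarded part of the block is at most $\beta\ell(1+o(1))$.

Let $\cB$ consist of the initial blocks, the unresolved times and the discarded times. By \eqref{eq:budget}, $\dens_\theta(\cB)\le\eta$.

Fix $t\in\cG\setminus\cB$ in block $j$, and let $s_0=s(t)$. Then $|Z_j|\ge\beta$ and $s_0\notin Z_F$. By \eqref{eq:sandwich},
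\begin{equation}
e^{-\ell}X_j(t_j)\preceq X_j(\cdot)\preceq X_j(t_j)\quad\text{on the block}.
\label{eq:compare}
\end{equation}
So $F(s,0)\le2\delta Ne^\ell$ on $Z_j$. Lemma 1 gives $F(s,0)\le C_1\delta$ on $[0,2]$, and hence
\begin{equation}
F(s,\zeta)\le C_1\delta+C_2\varepsilon\quad(0\le s\le2,\ |\zeta|\le\varepsilon).
\label{eq:axis}
\end{equation}

In local coordinates, a candidate $\xi$ is the polynomial
\[
g_\xi(s)=\frac{p_\xi(h_js)-\pi_j(t+h_js)}{R_j},\qquad g_\xi(0)=\zeta(t).
\]
Put $\tilde J(\xi)=J_t(\xi)/(h_j\tr X_j(t_j))$. By \eqref{eq:h} and \eqref{eq:compare},
\begin{align*}
\tilde J(\xi)&\le\int_0^1F(s_0+s,g_\xi(s))\,ds,\\
\tilde J(\xi)&\ge e^{-\ell}\int_0^{1/(2\ell)}F(s_0+s,g_\xi(s))\,ds .
\end{align*}
The candidate with $g_\xi\equiv\zeta(t)$ has $\tilde J\le C_1\delta+C_2\varepsilon$, by \eqref{eq:clean} and \eqref{eq:axis}. By \eqref{eq:gap}, every candidate with $J_t(\xi)\le2\min J_t$ then has $\tilde J(\xi)<e^{-\ell}c_*$. By Lemma 3, all coefficients of its $g_\xi$ have modulus less than $K_0$.

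The $i$th coefficient is $(\xi_i-\pi_j^{(i)}(t))h_j^i/(i!R_j)$. Using \eqref{eq:taylor}, we get
\[
|\xi_i-\varphi^{(i)}(t)|\le(1+q!K_0/\varepsilon)\,Lh_j^{q-i}.
\]
The output $\hat z(t)$ is an average of such candidates. By \eqref{eq:h}, it satisfies \eqref{eq:main} with $K=(1+q!K_0/\varepsilon)(2\ell)^q$. \hfill$\blacksquare$

\head{Remark 2} (persistent noise and constant gain): Given a noise level $\bar\nu>0$, take $T=\infty$ and $\theta=(L/\bar\nu)^{1/q}$. At the times when $|y-\varphi|\le\bar\nu$, except for a set of upper asymptotic density at most $\eta$, Theorem 1 gives
\[
|\hat z_i-\varphi^{(i)}|\le KL^{i/q}\,\bar\nu^{\,1-i/q}.
\]
This is the order of accuracy that is optimal even without outliers \cite{Levant}, as the two signals $\varphi=\pm\bar\nu\sin\theta t$ with $y=0$ show.

\head{Corollary 1:} Let $T<\infty$ and $a\ge2$. Suppose that $\varphi$ has a Lipschitz derivative on $[0,T)$, and that $|w-\varphi|\le C\mu^{-2a}$ on a set $\cG$. Then there are a constant $C'$ and a set $\cB$ with $\dens(\cB)\le2\eta$ such that
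\[
|\cD_a[w]-\dot\varphi|\le C'\mu^{-a}\quad\text{on }\cG\setminus\cB .
\]

\head{Proof:} Apply Theorem 1 with $q=2$, $\theta=\mu^a$, and $L$ larger than both $C$ and the Lipschitz constant. It remains to compare the two densities. Let $\eta'>\eta$. For $t$ near $T$,
\[
b(t):=\int_{\cB\cap[0,t]}\theta\le\frac{\eta'T}{a-1}\mu^{a-1}.
\]
We have $b/\theta\to0$ and $-\frac{d}{dt}\theta^{-1}=a\mu^{1-a}/T$. Integration by parts gives
\[
|\cB\cap[t,T)|=\int_t^T\frac{\dot b}{\theta}\le\frac{a\eta'}{a-1}(T-t)\le2\eta'(T-t).
\]
Now let $\eta'$ decrease to $\eta$. \hfill$\blacksquare$

\subsection{Exact Estimation at the Prescribed Time}

The differentiator does not reveal when it is right. Equation \eqref{eq:vote} turns a signal that is right for a weighted majority of the time into a convergent estimate.

\head{Lemma 4:} Let $w$ and $c$ be signals with $0\le c\le\bar c$. Suppose that $w(t)\to x^*$ as $t\to T$ within a set $\cH$. Put $\psi=c$ on $\cH$ and $\psi=-c$ elsewhere. If $\av(-\psi)<0$, then every solution of \eqref{eq:vote} exists on $[0,T)$ and tends to $x^*$.

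\head{Proof:} On compact time intervals, the right-hand side is bounded and Lipschitz in $\hat x$, uniformly in $w$. This gives existence and uniqueness.

Choose $\kappa>0$ with $\av(-\psi)<-2\kappa$. Near $T$,
\[
0\le\Xi(t):=\int_t^T(\psi-2\kappa)\le\bar c\,(T-t).
\]
The gain $\gamma$ is nondecreasing. For $t'<t$ near $T$, integration by parts therefore gives
\begin{equation}
\int_{t'}^t\gamma(\psi-2\kappa)\ge-\gamma(t)\Xi(t)\ge-\frac{\bar c\,T}{1+\log\mu(t)} .
\label{eq:parts}
\end{equation}

Let $V=\|\hat x-x^*\|$ and fix $r>0$. We always have $\dot V\le\gamma c$ almost everywhere. As $t\to T$ within $\cH$, the fraction in \eqref{eq:vote} approaches the unit vector $(x^*-\hat x)/V$, uniformly over $V\ge r$. Hence, near $T$,
\[
\dot V\le-\gamma(\psi-\kappa)\quad\text{almost everywhere on }\{V\ge r\}.
\]
By \eqref{eq:parts}, on every interval $[t',t]$ close enough to $T$ on which $V\ge r$,
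\[
V(t)\le V(t')-\kappa\int_{t'}^t\gamma+r .
\]
Since $\int^T\gamma=\infty$, $V$ falls below $r$ at times arbitrarily close to $T$. The same inequality then keeps it at most $2r$. As $r$ is arbitrary, $V\to0$. \hfill$\blacksquare$

\head{Theorem 2:} Consider \eqref{eq:plant} under Assumptions 1--3.
\begin{enumerate}
\item If $\rho<1/2$, the observer \eqref{eq:cascade}--\eqref{eq:vote} with $\eta=(1-2\rho)/(8n)$ is well defined on $[0,T)$. For every $\hat x(0)$,
\[
\lim_{t\to T}\|\hat x(t)-x(t)\|=0 .
\]
Its dimension is $O(n^5/(1-2\rho)^4)$.
\item If $\rho\ge1/2$, every admissible trajectory can produce the same measurement as another one with a different terminal state. So no estimator, of any kind, can guarantee this limit.
\end{enumerate}

\head{Proof:} 1) Each stage of the cascade is defined for every measurable input and has a measurable output. So the observer is well defined.

We construct sets $\cG_1\supset\dots\supset\cG_n$ such that, for some constant $C$,
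\[
|w_j-x_j|\le C\mu^{-2a_i}\quad\text{on }\cG_i,\ \text{for }j\le i.
\]
Start with $\cG_1=\{\nu=0\}$. For $i<n$, the derivative $\dot x_i=x_{i+1}+f_i$ is Lipschitz in time by Assumptions 1 and 2. Corollary 1 gives $\cG_{i+1}=\cG_i\setminus\cB_i$ with $\dens(\cB_i)\le2\eta$, on which $\cD_{a_i}[w_i]-\dot x_i=O(\mu^{-a_i})$. On this set $w_1,\dots,w_i$ are bounded, so the Lipschitz property of $f_i$ gives $w_{i+1}-x_{i+1}=O(\mu^{-a_i})$. Since $a_i=2a_{i+1}$, the induction proceeds.

Thus $w-x=O(\mu^{-2})$ on $\cH=\cG_n$. The complement of $\cH$ has upper density at most $\rho+2(n-1)\eta<1/2$. Lemma 4 applies with $c\equiv1$ and $x^*=x(T)$. The dimension is $n+(n-1)\,O(\eta^{-4})$.

2) Add a small nonzero constant to $\sigma$. By continuous dependence, the new trajectory $\tilde x$ with the same initial state exists on $[0,T]$, and $\tilde x_n(T)\ne x_n(T)$. With the sets \eqref{eq:interlace}, let $y=x_1$ on $\cE_{2,1}$ and $y=\tilde x_1$ on $\cE_{2,2}$. Each trajectory explains $y$ by a corruption of upper density at most $1/2$. \hfill$\blacksquare$

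\subsection{Several Sensors}

Consider the linear plant
\begin{equation}
\dot x=Ax+Bd(t),\qquad y=Cx+\nu(t)\in\R^p,
\label{eq:linear}
\end{equation}
where $x\in\R^n$ and $d$ is unknown and bounded, with unknown bound. Let $\|\nu(t)\|_0$ be the number of nonzero entries of $\nu(t)$. Let $\Delta\in\{0,\dots,p\}$ be the least number of rows of $C$ whose deletion leaves a triple that is not strongly observable.

\head{Theorem 3:} Let $T<\infty$ and $\rho\ge0$. If $\rho<\Delta/2$, there is a finite-dimensional observer for \eqref{eq:linear} such that $\hat x(t)-x(t)\to0$ as $t\to T$, for every $x(0)$, every bounded $d$ and every $\nu$ with
\[
\av\big(\|\nu\|_0\big)\le\rho .
\]
It is a feedforward connection of copies of \eqref{eq:riccati}, static Borel maps and \eqref{eq:vote}. If $\rho\ge\Delta/2$, no estimator has this property.

\head{Proof:} Suppose first that $\rho<\Delta/2$.

\head{1. Partial Estimates.} Fix $S\subset\{1,\dots,p\}$ with $|S|<\Delta$. Form the spaces $\Omega_i$ of Lemma 2 from the sensors outside $S$, so that $\Omega_n$ contains all row vectors. Let $\cG_S$ be the set of times at which all these sensors are correct. On $\cG_S$, they give $\omega x$ exactly for $\omega\in\Omega_1$.

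Suppose that $i<n$ and that we have estimates of $\omega x$, for $\omega\in\Omega_i$, with error $O(\mu^{-2a_i})$ on some set. If $\omega B=0$, then $\omega x$ has the Lipschitz derivative $\omega Ax$. Apply $\cD_{a_i}$ to the estimates for a basis of $\{\omega\in\Omega_i:\omega B=0\}$. By Corollary 1, fixed linear combinations of the old and new signals estimate $\omega x$ for $\omega\in\Omega_{i+1}$, with error $O(\mu^{-2a_{i+1}})$. This holds after removing a set of upper density at most $2n\eta$.

After $n-1$ steps we obtain a signal $w_S$ with
\begin{equation}
w_S-x=O(\mu^{-2})\quad\text{on }\cG_S\setminus\cB .
\label{eq:partial}
\end{equation}
Here $\cB$ is the union, over all $S$, of the removed sets. Since $\dens(\cB)\le2^{p+1}n^2\eta$, we can choose $\eta$ in advance so that
\begin{equation}
2\rho+2\Delta\dens(\cB)<\Delta .
\label{eq:margin}
\end{equation}

\head{2. Voting.} Call $S$ \emph{consistent} at time $t$ if $\|w_{S'}(t)-w_S(t)\|\le1/\mu(t)$ for all $S'\supset S$ with $|S'|<\Delta$. Sets of size $\Delta-1$ are always consistent. Let $S(t)$ be a consistent set of least size, with ties broken in a fixed order. Drive \eqref{eq:vote} with
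\[
w(t)=w_{S(t)}(t),\qquad c(t)=\big(\Delta-2|S(t)|\big)_+ .
\]

Let $S^*(t)$ be the set of corrupted sensors and $m(t)=|S^*(t)|$. Put
\[
\cH=\{t\notin\cB:\ |S(t)|+m(t)<\Delta\}.
\]
For $t\in\cH$, apply consistency and \eqref{eq:partial} to $S'=S(t)\cup S^*(t)$. This gives $w-x=O(1/\mu)$ on $\cH$.

Now let $t\notin\cB$ be near $T$. If $m<\Delta$, then $S^*$ is consistent by \eqref{eq:partial}, so $|S(t)|\le m$. If $m\ge\Delta$, this inequality holds trivially. Let $\psi$ be as in Lemma 4.
\begin{itemize}
\item If $t\in\cH$, then $\psi=c\ge\Delta-2m$.
\item If $t\notin\cH$, then $m\ge|S(t)|\ge\Delta-m$. Hence $c\le2m-\Delta$, and again $\psi=-c\ge\Delta-2m$.
\end{itemize}
On $\cB$ we have $\psi\ge-\Delta$. Therefore $-\psi\le2m+2\Delta\mathbf 1_\cB-\Delta$ near $T$. By \eqref{eq:margin}, $\av(-\psi)<0$, and Lemma 4 gives $\hat x(t)\to x(T)$.

\head{3. Necessity.} Suppose that $\rho\ge\Delta/2$. Delete $\Delta$ sensors so that strong observability fails. Take $\mathcal V\ne\{0\}$ and $F$ from Lemma 2, and a nonzero $x_0\in\mathcal V$. The trajectory $x(t)=e^{(A+BF)t}x_0$ has the bounded input $d=Fx$ and satisfies $x(T)\ne0$. At most $\Delta$ entries of $Cx(t)$ are nonzero. The measurement $y=\mathbf 1_{\cE_{2,1}}Cx$ is thus explained both by $x$ and by the zero trajectory, each time with $\av(\|\nu\|_0)\le\Delta/2$. \hfill$\blacksquare$

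\section{Examples}

The examples are analytical; no simulations are reported.

\subsection{Example 1}

The plant simulated in \cite{AM} is
\[
\left\{
\begin{aligned}
\dot x_1&=x_2-\sin x_1,\\
\dot x_2&=-x_1-0.02x_2^3+\sin(0.35t)+d(t),
\end{aligned}\right.
\]
with $d(t)=5\sin2t$. Its solutions are bounded on $[0,T)$, because $\frac{d}{dt}\frac12\|x\|^2\le|x_1|+6|x_2|$. As in \cite{AM}, adjoin the state $x_3=d$. This gives \eqref{eq:plant} with $n=3$ and $\sigma=\dot d$.

Let the sensor report arbitrary values on $[0,0.99T]$ and on $\cE_{5,1}\cup\cE_{5,2}$. The corrupted set has upper density at most $2/5$. By Theorem 2, both states and the disturbance are recovered exactly as $t\to T$.

For comparison, no observer that is linear in $y$ tolerates any $\rho>0$, even for the double integrator. This includes the observer of \cite{AM} for that plant, started at zero. To see this, take an integer $r\ge\max\{2,1/\rho\}$. Each signal $y=\mathbf 1_{\cE_{r,i}}$ is an admissible measurement of the zero trajectory, so its estimate must tend to $0$. The sum of these signals is the correct measurement of $x\equiv(1,0)$. By linearity, its estimate would tend to $0$ as well.

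\subsection{Example 2}

Let $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=x_1$ and $y=x+\nu$. Every vector of $\R^3$ is a possible correct measurement, so no test made at a single instant can detect an attack. Each sensor alone makes the plant observable, so $\Delta=3$.

The results of \cite{FTD,CWH} allow one fixed sensor to be attacked. Theorem 3 allows the attacker to move among the three sensors along any measurable schedule. It also allows all three sensors to be falsified together on a set of upper density $0.49$, since $3\times0.49<3/2$.

\section{Conclusion}

Exact rejection of bounded disturbances at a prescribed time does not require a reliable sensor. For triangular systems under Assumptions 1 and 2, it can be guaranteed precisely when the bound on the upper density of the corrupted times is below $1/2$. For linear systems, it can be guaranteed precisely when the bound on the average number of corrupted sensors is below $\Delta/2$. Both results rest on one normalized Riccati equation, which with a constant gain also has the optimal order of accuracy under persistent noise, in the sense of Remark 2.

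The theorems settle what is possible, and the design is not yet practical. The constant $K$ is large, the matrix $P$ can become ill conditioned, and the output map involves a nonconvex minimization. Exactness uses unbounded gains and a sensor that is exact outside the corrupted set. The dimension grows as $\rho$ approaches the threshold, and we do not know whether this growth is necessary.

\end{document}
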